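\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{How many satisficing steps lead to a Pareto point?\\ Shortest paths of inexact steepest descent}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent
{\bf Abstract}
The inexact steepest descent method for multicriteria optimization accepts any direction that attains a fraction $1-\sigma$ of the optimal value of its subproblem. We ask how few descent steps along such directions suffice when they are chosen with full knowledge of the objective. For one pseudo-convex criterion on $\R^n$ with a bounded initial level set, and $\sigma$ above an absolute constant $\sigma_0<1$, an exact minimizer can always be reached in $O(n)$ steps, and $n$ steps may be needed. For two convex criteria in the plane, finite termination can fail for every $\sigma$. For $m\geq 2$ convex criteria, the best linear rate is exactly $\sqrt{1-\sigma}$ under plain descent, while under Armijo's inequality each digit of accuracy costs on the order of $m/\sigma$ steps.

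\section{Introduction}

Fliege and Svaiter \cite{FS} introduced steepest descent for several criteria, together with an inexact version based on $\sigma$-approximate directions. Convergence of the whole sequence was proved for convex objectives by Gra\~na Drummond and Svaiter \cite{GS}, and for quasi-convex ones by Bento, Cruz Neto, Oliveira and Soubeyran \cite{BCOS}; see also Wang et al.\ \cite{WWL}. These three results assume that the direction is a convex combination of the negative gradients. Complexity bounds are given in \cite{FVV,Lap} and, for one criterion with relative errors, in \cite{KGT,VG}. In all these works the error is something the method has to withstand.

In \cite{BCOS} the tolerance $\sigma$ has a second meaning: it is the freedom of an agent who accepts any direction that is good enough. This suggests asking what the freedom is worth. \emph{What is the least number of $\sigma$-approximate descent steps that leads to a critical Pareto point?}

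We have not found this question in the literature. Termination in $n$ steps is classical for convex quadratics \cite{HS}. Mudrik et al.\ \cite{MKK} treat the least number of steps as a control problem, with moves in the span of all the gradients seen so far. The ball-proximal method of Gruntkowska et al.\ \cite{GLRR} terminates finitely, but imposes no angle between a step and the gradient at its starting point. Here every step must be justified by the gradients at its own starting point, and no criterion may ever increase.

The answer separates one criterion from several. For one quasi-convex criterion and $\sigma\geq\sigma_0$, a critical point can be reached exactly in $Cn$ steps, where $\sigma_0<1$ and $C$ are absolute constants (Theorem~\ref{th:one}). The bound involves no accuracy, condition number or modulus of smoothness, and its order is optimal. With two convex criteria in the plane, there may be no finite path at all. For $m\geq2$ convex criteria and every $\sigma\in(0,1)$, we find the best linear rate exactly under plain descent, and up to a factor in the exponent depending only on the Armijo parameter under Armijo's inequality (Theorems~\ref{th:upper} and~\ref{th:lower}). Like bounds on the diameter of a polytope, these are statements about the existence of short paths. They do not bound the work needed to find them.

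Section~\ref{s2} explains the behavioral origin of the question. Sections~\ref{s3} and~\ref{s4} fix the problem and the admissible paths. Section~\ref{s5} contains the results and their proofs, and Section~\ref{s6} interprets them.

\section{The Proximal Goals Problem}\label{s2}

In the self regulation model of \cite[Sections 2 and 6]{BCOS}, an agent approaches a distal goal through a sequence of proximal ones. Each change must pass two tests. Its direction must be \emph{satisficing}, that is, it must secure a fixed fraction of the best local payoff. The change must also be \emph{worthwhile}: each criterion must gain a fraction $\beta$ of what its marginal rate promised. The process ends at a \emph{local exploration trap}, where no direction has a positive local payoff.

Convergence theory describes an agent who takes any change that passes the tests. An agent who knows the distal goal can choose among these changes. We count the proximal goals that this second agent needs.

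\section{The Multicriteria Problem}\label{s3}

Let $F=(f_1,\ldots,f_m):\R^n\to\R^m$ be continuously differentiable, with Jacobian $JF$. Vector inequalities $\preceq$, $\prec$, convexity and quasi-convexity are understood componentwise. We write $B(x,r)$ for a closed Euclidean ball and $P_K$ for the projection onto a closed convex set $K$. Put
\begin{equation}\label{eq:s}
s(x):=\max_{\|d\|\leq1}\ \min_i\ \langle-\nabla f_i(x),d\rangle .
\end{equation}
A point $x$ is a \emph{critical Pareto point}, or simply critical, if $s(x)=0$. For $m=1$ we have $s=\|\nabla f_1\|$. In general, $s(x)$ is at most the norm of any convex combination of the gradients at $x$.

For convex $F$, the critical points are the weak Pareto optima. A real pseudo-convex function is quasi-convex, and its critical points are minimizers. The following hypothesis is in force throughout.

\medskip
\noindent{\bf Assumption.} The initial point $x^0$ is not critical, and $\{x:F(x)\preceq F(x^0)\}$ is bounded.

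\section{Inexact Steepest Descent Paths}\label{s4}

Let $\sigma\in(0,1)$ and $\gamma:=\sqrt{1-\sigma}$. Denote by $\alpha(x)$ the minimum over $v\in\R^n$ of $\max_i\langle\nabla f_i(x),v\rangle+\frac12\|v\|^2$. As in \cite{BCOS}, $v$ is a \emph{$\sigma$-approximate steepest descent direction} at $x$ if
\[
\max_i\langle\nabla f_i(x),v\rangle+\tfrac12\|v\|^2\leq(1-\sigma)\alpha(x).
\]

\begin{definition}
Let $\beta\in[0,1)$. A $(\sigma,\beta)$-step goes from a noncritical point $x$ to $y=x+tv$, where $t>0$, $v$ is a $\sigma$-approximate steepest descent direction at $x$, and
\begin{equation}\label{eq:armijo}
F(y)\preceq F(x)+\beta JF(x)(y-x).
\end{equation}
A $(\sigma,\beta)$-path is a finite or infinite sequence $x^0,x^1,\ldots$ joined by such steps.
\end{definition}

The case $\beta=0$ is plain descent. Unlike in \cite[Method 4.1]{BCOS}, the steplength is not fixed by backtracking from $t=1$: every $t>0$ satisfying (\ref{eq:armijo}) is allowed.

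\begin{lemma}
We have $\alpha(x)=-s(x)^2/2$. If $x$ is not critical and $y\neq x$, then $y-x$ is a positive multiple of a $\sigma$-approximate steepest descent direction if and only if
\begin{equation}\label{eq:angle}
\min_i\langle-\nabla f_i(x),y-x\rangle\geq\gamma\, s(x)\|y-x\|.
\end{equation}
\end{lemma}
\begin{proof}
Let $\|d\|=1$ and $a=\min_i\langle-\nabla f_i(x),d\rangle$. On the ray $v=\lambda d$, $\lambda\geq0$, the function defining $\alpha(x)$ equals $-\lambda a+\lambda^2/2$. Its minimum is $-\max\{a,0\}^2/2$, and both claims follow.
\end{proof}

\section{Termination Analysis}\label{s5}

\subsection{One Quasi-convex Criterion}

In this subsection $m=1$ and $F=f$ is quasi-convex. Put $K(x):=\{y:f(y)\leq f(x)\}$. For noncritical $x$, define the inward normal and the depth
\[
\nu(x):=-\nabla f(x)/\|\nabla f(x)\|,\qquad D_x(y):=\langle\nu(x),y-x\rangle .
\]
By quasi-convexity, $D_x\geq0$ on $K(x)$. We write $x\to y$ if $x$ is noncritical, $y\in K(x)$ and $D_x(y)>\gamma\|y-x\|$. By (\ref{eq:angle}), this is a $(\sigma,0)$-step. We say that $y$ is \emph{$k$-reachable} from $x$ if a chain of at most $k$ arrows leads from $x$ to $y$.

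We shall use the following observation twice. Let $K=K(x)$, $q\in K$, $\|u\|=1$, $\tau>0$ and $b=q-\tau u\notin K$. If $y=P_Kb$ is noncritical, then
\begin{equation}\label{eq:proj}
K(y)=K,\qquad \|y-q\|\leq\tau,\qquad \langle\nu(y),u\rangle\geq\|y-b\|/\tau .
\end{equation}
The first claim holds because $y\in\partial K$, and the second because $P_K$ is nonexpansive. For the third, the multiplier rule gives $D_y(b)=-\|y-b\|$, while $D_y(q)\geq0$.

\begin{definition}
Let $h>0$. An $h$-chord is a pair $(x,q)$ such that $x$ is noncritical, $q\in K(x)$, $D_x(q)\geq h$ and $\|q-x\|\leq72h$.
\end{definition}

The proof has two parts. We first show that the scale $h$ of a chord can be doubled in two steps. This is not enough, since the number of scales is not bounded in terms of $n$. We then measure the shape of the level set at scale $h$ by a monotone quantity with values in $[0,n]$. Any range of scales on which this quantity hardly changes can be crossed in a bounded number of steps.

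\begin{lemma}\label{l:chord}
If $K(o)\cap B(o,36h)$ contains no critical point, then it contains both ends of an $h$-chord.
\end{lemma}
\begin{proof}
By scaling, let $h=1$. Put $K=K(o)$ and $Z=K\cap B(o,32)$. Let $a$ maximize the continuous function $a\mapsto\min_{B(a,4)}f$ on $Z$, and let $y$ minimize $f$ on $B(a,4)$. Then $y\in K\cap B(o,36)$ is noncritical, so $y=a+4\nu$ with $\nu=\nu(y)$. By the choice of $a$, every point of $Z$ is within distance $4$ of $K(y)$. In particular, $D_y\geq-4$ on $Z$. Set
\[
a'=\frac{o+a}2\in Z,\qquad y'=\frac{o+y}2=a'+2\nu\in K,\qquad b=a'+16\nu=y'+14\nu .
\]
Then $D_y(b)\geq12$ and $\|b-o\|\leq32$, so $b':=P_Kb\in Z$.

If $\|b'-b\|\leq7$, then $D_y(b')\geq5$. A point $q\in K(y)$ with $\|q-b'\|\leq4$ has $D_y(q)\geq1$, and we take the pair $(y,q)$.

If $\|b'-b\|>7$, then (\ref{eq:proj}), applied to $b=y'-14(-\nu)$, gives $K(b')=K$ and $\langle\nu(b'),-\nu\rangle\geq1/2$. Hence $D_{b'}(a')=D_{b'}(y')+2\langle\nu(b'),-\nu\rangle\geq1$, and we take the pair $(b',a')$.

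In both cases the two points lie in $K\cap B(o,36)$, so their distance is at most $72$.
\end{proof}

From here to the end of the proof of Theorem~\ref{th:one}, we translate $x^0$ to the origin and fix
\[
\gamma\leq10^{-12},\qquad M=10^5,\qquad \Lambda=2\cdot10^4,\qquad \eta=10^{-10}.
\]
Note that $12M^2\gamma\leq1$. An $h$-chord $(x,q)$ is \emph{centered} if $\|x\|,\|q\|\leq\Lambda h$.

\begin{lemma}\label{l:two}
Let $(x,q)$ be an $h$-chord, and suppose that no critical point is $1$-reachable from $x$. If $p\in K(x)$ is not $2$-reachable from $x$, then $p\neq q$, and $u=(p-q)/\|p-q\|$ satisfies:
\begin{itemize}
\item[i)] $\langle\nu(x),u\rangle\leq\gamma-3h/(4\|p-q\|)$;
\item[ii)] $\dist(q-\tau u,K(x))<h/4$ for all $\tau\in[0,Mh]$.
\end{itemize}
\end{lemma}
\begin{proof}
Let $h=1$, $K=K(x)$ and $\ell=\|p-q\|$. Since $x\to p$ fails, $D_x(p)\leq\gamma(\ell+72)$. Therefore
\[
-\ell\leq\langle\nu(x),p-q\rangle\leq\gamma\ell-3/4 .
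\]
This gives $\ell\geq1/2$ and item $i$.

If item $ii$ fails, there is $\tau\in(0,M]$ such that $b=q-\tau u$ is at distance exactly $1/4$ from $K$. Let $y=P_Kb$. By item $i$, $D_x(y)\geq1-\gamma M-1/4\geq1/2$, while $\|y-x\|\leq M+72$. Thus $x\to y$, and $y$ is noncritical. From (\ref{eq:proj}) we get $p\in K(y)$ and
\[
D_y(p)=D_y(q)+\ell\langle\nu(y),u\rangle\geq\frac{\ell}{4M},\qquad \|p-y\|\leq\ell+M<3M\ell .
\]
Hence $y\to p$, a contradiction.
\end{proof}

\begin{lemma}\label{l:double}
Let $(x,q)$ be a centered $h$-chord, and suppose that no critical point is $2$-reachable from $x$. Then there is a centered $2h$-chord $(x',q')$ with $x'$ $2$-reachable from $x$.
\end{lemma}
\begin{proof}
Let $h=1$ and $K=K(x)$. We claim that there is $o\in K\cap B(q,10^4)$ such that every point of $K\cap B(o,72)$ is $2$-reachable from $x$. If $o=q$ does not work, apply Lemma~\ref{l:two} to a point $p\in K\cap B(q,72)$ that is not $2$-reachable. Item $i$ gives $\langle\nu(x),u\rangle\leq-1/100$. By item $ii$, the point $o=P_K(q-10^4u)$ has $D_x(o)\geq100$. Every point of $K\cap B(o,72)$ then has depth at least $28$ and is within $10^4+144$ of $x$, so it is $1$-reachable. This proves the claim.

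Lemma~\ref{l:chord} now gives a $2$-chord in $K(o)\cap B(o,72)$. It is centered because $\Lambda+10^4+72\leq2\Lambda$.
\end{proof}

Let $g$ be a standard Gaussian vector in $\R^n$. For a compact convex set $Q\ni0$, put
\[
\Psi(Q):=\E\|g-P_Qg\|^2\in[0,n],\qquad z(Q):=\E P_Qg\in Q .
\]
For a cone, $n-\Psi$ would be the statistical dimension of \cite{ALMT}. The point $z(Q)$ is a relative of the Steiner point. The idea of paying for the motion of such a point with a monotone functional of nested sets comes from Bubeck et al.\ \cite{BKLLS}.

\begin{lemma}\label{l:gauss}
With $P=P_Q$ and $t_+=\max\{t,0\}$, we have:
\begin{itemize}
\item[i)] if $0\in Q'\subset Q$ with $Q'$ compact and convex, then $\E\|Pg-P_{Q'}g\|^2\leq\Psi(Q')-\Psi(Q)$;
\item[ii)] if $y\in Q$, then $\E\langle g-Pg,y\rangle_+\leq\Psi(Q/2)-\Psi(Q)$;
\item[iii)] if $\|e\|=\|\nu\|=1$, then $|\langle e,\nu\rangle|\leq2\,\E|\langle Pg,\nu\rangle|+\big(2\,\E|\langle g-Pg,e\rangle|\big)^{1/2}$.
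\end{itemize}
\end{lemma}
\begin{proof}
For $y\in Q$ we have $\|g-y\|^2\geq\|g-Pg\|^2+\|Pg-y\|^2$. Taking $y=P_{Q'}g$ gives item $i$.

Let $\xi=\langle g-Pg,Pg\rangle$. For all $y\in Q$ we have $\langle g-Pg,y\rangle\leq\xi$, and in particular $\xi\geq0$. Moreover,
\[
\|g-y/2\|^2\geq\|g-Pg\|^2+2\langle g-Pg,Pg-y/2\rangle\geq\|g-Pg\|^2+\xi .
\]
So $\E\xi\leq\Psi(Q/2)-\Psi(Q)$, which gives item $ii$.

Let $t=2\langle g,e\rangle$. The reflected vector $g'=g-te$ is also standard Gaussian. Since $T=I-P$ is firmly nonexpansive,
\[
\|Tg-Tg'\|^2\leq\langle Tg-Tg',te\rangle\leq|t|\big(|\langle Tg,e\rangle|+|\langle Tg',e\rangle|\big).
\]
By the Cauchy--Schwarz inequality, $\E\|Tg-Tg'\|\leq(2\,\E|t|\;\E|\langle Tg,e\rangle|)^{1/2}$. The identity $te=Pg-Pg'+Tg-Tg'$ gives
\[
\E|t|\;|\langle e,\nu\rangle|\leq2\,\E|\langle Pg,\nu\rangle|+\E\|Tg-Tg'\| .
\]
Dividing by $\E|t|=\sqrt{8/\pi}>1$ proves item $iii$.
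\end{proof}

Let $\tilde K(x)$ be the convex hull of $K(x)\cup\{0\}$, and define
\[
\Pi(x,h):=\Psi\big(\tilde K(x)/h\big)\in[0,n].
\]
This quantity does not decrease when $f(x)$ decreases or $h$ increases. The next lemma is the main step.

\begin{lemma}\label{l:round}
Let $(x,q)$ be a centered $h$-chord with $x\in K(0)$, and suppose that no critical point is $102$-reachable from $x$. Then there is a centered $h'$-chord $(x',q')$ such that $x'$ is $102$-reachable from $x$ and $\Pi(x',h')\geq\Pi(x,h)+\eta^2$.
\end{lemma}
\begin{proof}
Let $h=1$, $K=K(x)$ and $\nu=\nu(x)$. For $r\geq1$ write
\[
Q_r=\tilde K(x)/r,\qquad P_r=P_{Q_r},\qquad z_r=z(Q_r),\qquad \psi(r)=\Psi(Q_r)-\Psi(Q_1).
\]
The function $\psi$ is continuous and nondecreasing. It suffices to reach a centered $h'$-chord with $h'\geq1$ and $\psi(h')\geq\eta^2$. Let $r_0=2^{51}$. If $\psi(r_0)\geq\eta^2$, we apply Lemma~\ref{l:double} $51$ times. So assume that $\psi(r_0)<\eta^2$.

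\smallskip
\emph{Step 1: $\|z_1\|\geq4\eta$.} Suppose not. By item $i$ of Lemma~\ref{l:gauss}, $\E\|P_1g-P_{r_0}g\|\leq\eta$. Hence $X=\langle P_{r_0}g,\nu\rangle$ has mean at most $5\eta$. Since $D_x\geq0$ on $K$ and $\|x\|\leq\Lambda$, we have $\langle\cdot,\nu\rangle\geq-\Lambda$ on $Q_1$. Thus $X\geq-\Lambda/r_0\geq-\eta$. It follows that $\E|X|\leq7\eta$, and so
\[
\E|\langle P_1g,\nu\rangle|\leq8\eta .
\]
For $y\in Q_1$, the variable $Y=\langle g-P_1g,y\rangle$ satisfies, by item $ii$ of Lemma~\ref{l:gauss},
\begin{equation}\label{eq:Y}
-\langle z_1,y\rangle=\E Y\leq\E Y_+\leq\psi(2)<\eta^2 .
\end{equation}
For $y\in\{x,q\}$ this gives $\E|Y|=2\E Y_+-\E Y\leq2\eta^2+4\eta\Lambda\leq5\eta\Lambda$. Let $e=(q-x)/\|q-x\|$. Since $1\leq D_x(q)\leq\|q-x\|\leq72$, we obtain $\langle e,\nu\rangle\geq1/72$ and $\E|\langle g-P_1g,e\rangle|\leq10\eta\Lambda$. Item $iii$ of Lemma~\ref{l:gauss} yields
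\[
1/72\leq16\eta+\sqrt{20\eta\Lambda}<1/100,
\]
a contradiction.

\smallskip
\emph{Step 2: a distant ball is $2$-reachable.} Let $w=z_1/\|z_1\|$. By (\ref{eq:Y}), which did not use the supposition of Step 1,
\begin{equation}\label{eq:half}
\langle w,y\rangle\geq-1,\qquad y\in K .
\end{equation}
Since $K$ is bounded, $z_r\to0$ as $r\to\infty$. Also $\psi(r)\geq\|z_r-z_1\|^2$ by item $i$ of Lemma~\ref{l:gauss}. So there is $r>r_0$ with $\psi(r)=\eta^2$, and then $\|z_r-z_1\|\leq\eta\leq\|z_1\|/4$. Put
\[
\rho:=r\|z_1\|\geq4\eta r\geq40\Lambda .
\]
The point $rz_r\in\tilde K(x)$ is within $\rho/4$ of $\rho w$. Write it as $\lambda y$, with $y\in K$ and $\lambda\in[0,1]$, and let $o=\lambda y+(1-\lambda)q\in K$. Then $\|o-\rho w\|\leq\rho/4+\Lambda$. For any $p\in K\cap B(o,\rho/5)$,
\[
\|p-q-\rho w\|\leq\rho/5+\rho/4+2\Lambda\leq\rho/2 .
\]
Hence $u=(p-q)/\|p-q\|$ satisfies $\langle w,u\rangle\geq1/2$, and $\langle w,q-Mu\rangle\leq\Lambda-M/2\leq-2$. By (\ref{eq:half}), $\dist(q-Mu,K)\geq1$. Item $ii$ of Lemma~\ref{l:two} shows that $p$ is $2$-reachable from $x$.

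\smallskip
\emph{Step 3.} By Lemma~\ref{l:chord}, the set $K(o)\cap B(o,\rho/5)$ contains an $h_1$-chord with $h_1=\rho/180\geq\eta r/45$. Its ends have norm at most $2\rho=360h_1$, so it is centered. Since $2^{39}\geq45/\eta$, applying Lemma~\ref{l:double} $39$ times gives a centered $h'$-chord with $h'\geq r$. We have used at most $80$ steps.
\end{proof}

\begin{theorem}\label{th:one}
There are absolute constants $\sigma_0<1$ and $C$ with the following property. If $f:\R^n\to\R$ is continuously differentiable and quasi-convex, $K(x^0)$ is bounded and $\sigma\in[\sigma_0,1)$, then some $(\sigma,0)$-path from $x^0$ reaches a critical point in at most $Cn$ steps. If $f$ is pseudo-convex, this point is a minimizer, and the path can be chosen so that $f(x^k)$ is strictly decreasing.
\end{theorem}
\begin{proof}
Take $\sigma_0=1-10^{-24}$ and $C=10^{23}$. For small $h$, the pair $(0,h\nu(0))$ is a centered $h$-chord. If no critical point were $Cn$-reachable from $0$, we could apply Lemma~\ref{l:round} $10^{20}n+1$ times in succession. This would give $\Pi>n$, which is impossible.

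If $f$ is pseudo-convex, the last point $x^N$ is a minimizer and $f(x^N)<f(x^{N-1})$. For $k=N-1,\ldots,1$ in turn, replace $x^k$ by $x^k+\tau_k\nu(x^k)$ with $\tau_k>0$ small. This makes $f(x^k)<f(x^{k-1})$. It preserves $f(x^{k+1})<f(x^k)$ and the strict angle inequalities.
\end{proof}

The order $n$ cannot be improved, however close $\sigma$ is to $1$.

\begin{proposition}\label{p:n}
For every $\sigma\in(0,1)$ and every $n$, there are a strongly convex quadratic on $\R^n$ and a point $x^0$ such that no $(\sigma,0)$-path reaches the minimizer in fewer than $n$ steps.
\end{proposition}
\begin{proof}
Let $R=218/\gamma^3$, $\lambda_j=R^{-2j}$, $f(x)=\frac12\sum_j\lambda_jx_j^2$ and $x^0_j=R^j$. We show by induction that $\|x^k-x^0\|\leq R^{k+1}/2$ for $k\leq n-1$. This implies $x^k_{k+1}\neq0$.

Assume the bound for some $k\leq n-2$. Put $p=\nabla f(x^k)$, $d=x^{k+1}-x^k$ and $\mu=\|p\|/\|d\|$. Descent gives $\sum_j\lambda_jd_j^2\leq2\mu\|d\|^2$. Split the indices into
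\[
J_1=\{j\leq k+1:\lambda_j\geq18\mu/\gamma^2\},\quad J_2=\{j\leq k+1\}\setminus J_1,\quad J_3=\{j>k+1\}.
\]
Then $\|d_{J_1}\|\leq\gamma\|d\|/3$. The first $k+1$ coordinates of $x^k$ form a vector of norm at most $2R^{k+1}$, so $\|p_{J_2}\|\leq36\mu R^{k+1}/\gamma^2$. For $j\geq k+1$ we have $\frac12R^{-j}\leq p_j\leq\frac32R^{-j}$, so $\|p_{J_3}\|\leq6\|p\|/R\leq\gamma\|p\|/3$. Now (\ref{eq:angle}) gives
\[
\gamma\|p\|\|d\|\leq\tfrac23\gamma\|p\|\|d\|+36R^{k+1}\|p\|/\gamma^2 .
\]
Thus $\|d\|\leq108R^{k+1}/\gamma^3$, and $\|x^{k+1}-x^0\|\leq109R^{k+1}/\gamma^3=R^{k+2}/2$.
\end{proof}

If no bound on the number of steps is asked for, a much smaller tolerance suffices.

\begin{proposition}\label{p:half}
If $f$ is pseudo-convex and $\sigma>1/2$, then some finite $(\sigma,0)$-path reaches a minimizer.
\end{proposition}
\begin{proof}
Let $p$ be a minimizer and $K=K(x^0)$. Every $x\in\partial K$ is noncritical and has $K(x)=K$. Let $W\ni x^0$ be the set of points of $\partial K$ reachable in finitely many steps, and let $\bar x$ maximize $\|\cdot-p\|$ on the closure of $W$. Put $e=(p-\bar x)/\|p-\bar x\|$ and $c=\langle\nu(\bar x),e\rangle\geq0$. If $c>\gamma$, then $x\to p$ for $x\in W$ near $\bar x$, and we are done.

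Otherwise, the unit vector $d=(\nu(\bar x)-ce)/\sqrt{1-c^2}$ is orthogonal to $e$, and $\langle\nu(\bar x),d\rangle=\sqrt{1-c^2}\geq\sqrt\sigma>\gamma$. For small $\tau>0$, the point $y=\bar x+\tau d$ lies in $K$ and is farther from $p$ than $\bar x$ is. Take $x\in W$ so near $\bar x$ that $x\to y$. The last point of $K$ on the ray from $x$ through $y$ belongs to $W$. By convexity of the norm, it is at least as far from $p$ as $y$ is. This contradicts the choice of $\bar x$.
\end{proof}

\begin{remark}
The choice $\beta=0$ is necessary for finite termination. If $\beta>0$ and $f(t)=t^p$, with $p>1/\beta$ even, then no step from $t\neq0$ to $0$ satisfies (\ref{eq:armijo}).
\end{remark}

\subsection{Several Convex Criteria}

From now on, $\sigma\in(0,1)$ is arbitrary. A second criterion already destroys finite termination.

\begin{proposition}\label{p:never}
Let $p>3/\gamma$ be an even integer, $F(t,z)=(t^p-z,\,z)$ and $x^0=(1/2,0)$. Then no $(\sigma,0)$-path reaches a critical point.
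\end{proposition}
\begin{proof}
The critical points are those with $t=0$. Along a path, $t^p=f_1+f_2$ does not increase, so $\lambda:=p|t|^{p-1}\leq1$. For $t\neq0$, testing (\ref{eq:s}) with the direction of $(-\operatorname{sign}t,-\lambda/2)$ gives $s(t,z)\geq\lambda/3$. A step from $(t,z)$ to $(0,z')$ would need $z-z'\geq\gamma\lambda|t|/3>t^p$, by (\ref{eq:angle}) for $f_2$. It would then increase $f_1$.
\end{proof}

So we ask how fast $s(x^k)$ can decrease. We optimize over a ball, as in \cite{GLRR}, and use a product of gains, as in the Nash bargaining direction of \cite{Navon}. For $A>0$ and $\chi\in\{0,1\}$, let
\[
S(a):=A\log\min_ia_i+\chi\sum_i\log a_i\quad\text{if }a\succ0,\qquad S(a):=-\infty\quad\text{otherwise}.
\]
The function $S$ is concave and nondecreasing, and $e^S$ is continuous on $\R^m$. Put
\[
\Phi(x):=\max_{\|d\|\leq1}S(-JF(x)d).
\]
For $m=1$, the next lemma is a quantitative form of the decrease of the gradient norm in \cite[Theorem 8.1]{GLRR}.

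\begin{lemma}\label{l:ball}
Let $F$ be convex, let $x$ be noncritical with $F(x)\preceq F(x^0)$, and let $\delta>0$. There are $r>0$ and $d$ with $\|d\|\leq1$ such that $y=x+rd$ and $b=(F(x)-F(y))/r$ satisfy
\[
\Phi(y)\leq S(b)=\Phi(x)-\delta .
\]
\end{lemma}
\begin{proof}
Put $b(r,d)=(F(x)-F(x+rd))/r$ and $b(0,d)=-JF(x)d$. This map is continuous and, by convexity, nonincreasing in $r$. The function $r\mapsto\max_{\|d\|\leq1}e^{S(b(r,d))}$ is continuous and equals $e^{\Phi(x)}>0$ at $r=0$. It tends to $0$ as $r\to\infty$, since $F$ is bounded on the initial level set. Choose $r>0$ at which it equals $e^{\Phi(x)-\delta}$, and let $d$ attain the maximum.

Let $\|u\|\leq1$ with $JF(y)u\prec0$. For small $\tau>0$ put $c_\tau=(F(y)-F(y+\tau u))/\tau\succ0$ and $d_\tau=(rd+\tau u)/(r+\tau)$. Then $\|d_\tau\|\leq1$ and
\[
b(r,d_\tau)\succeq b(r+\tau,d_\tau)=\frac{rb+\tau c_\tau}{r+\tau}.
\]
By the choice of $d$ and concavity, $S(b)\geq(rS(b)+\tau S(c_\tau))/(r+\tau)$. Hence $S(c_\tau)\leq S(b)$, and letting $\tau\to0$ gives $S(-JF(y)u)\leq S(b)$.
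\end{proof}

\begin{theorem}\label{th:upper}
Let $F$ be convex and $G=\max_i\|\nabla f_i(x^0)\|$. There is a $(\sigma,\beta)$-path, either infinite or ending at a critical point, along which:
\begin{itemize}
\item[i)] $s(x^k)\leq(1-\sigma)^{k/2}s(x^0)$, if $\beta=0$;
\item[ii)] $s(x^k)\leq G\exp\big(-\frac{\sigma(1-\beta)}{8m}\,k\big)$, if $0<\beta<1$.
\end{itemize}
\end{theorem}
\begin{proof}
We iterate Lemma~\ref{l:ball}. In its notation, let $a=-JF(x)d$, so that $a\succeq b\succ0$.

For item $i$ take $A=1$, $\chi=0$ and $\delta=\log(1/\gamma)$. Then $\Phi=\log s$ and $\min_ia_i\geq\min_ib_i=\gamma s(x)$. So (\ref{eq:angle}) holds, $F$ decreases, and $s(y)\leq\gamma s(x)$.

For item $ii$ take $\chi=1$, $\delta=\log(1/\beta)$ and $A=4(\delta+m\log2)/\sigma$. Since $S(a)\leq\Phi(x)=S(b)+\delta$ and $a\succeq b$, we have $\log(a_i/b_i)\leq\delta$ for each $i$. This is (\ref{eq:armijo}).

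Suppose that $\min_ia_i<\gamma s(x)$. Let $\hat d$ attain the maximum in (\ref{eq:s}), and put $a'=-JF(x)(d+\hat d)/2$. Then $a'\succeq a/2$ and
\[
\min_ia_i'\geq\tfrac12\big(\min_ia_i+s(x)\big)\geq\big(s(x)\min_ia_i\big)^{1/2}>\gamma^{-1/2}\min_ia_i .
\]
As $\log(1/\gamma)\geq\sigma/2$, we get $S(a')>S(a)+A\sigma/4-m\log2\geq S(b)+\delta=\Phi(x)$, a contradiction. So (\ref{eq:angle}) holds as well.

Finally,
\[
(A+m)\log s(x^k)\leq\Phi(x^k)\leq\Phi(x^0)-k\delta\leq(A+m)\log G-k\delta .
\]
Since $\delta\geq1-\beta$, we have $(A+m)/\delta\leq4(1+m/\delta)/\sigma\leq8m/(\sigma(1-\beta))$, and item $ii$ follows.
\end{proof}

Both rates are matched by examples in the plane, where the criteria lose slope one after another at widely separated places.

\begin{theorem}\label{th:lower}
Let $m\geq2$. If $\beta=0$, let $0<\rho<\sqrt{1-\sigma}$. If $0<\beta<1$, let $\rho=\exp\big(-\frac{\sigma(1-\beta)}{\beta(m-1)}\big)$. For every $N$ there is a convex $F:\R^2\to\R^m$ such that every $(\sigma,\beta)$-path from $x^0=0$ satisfies
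\[
s(x^k)\geq\rho^ks(x^0),\qquad k\leq N .
\]
The ratio $G/s(x^0)$ is bounded independently of $N$.
\end{theorem}
\begin{proof}
Put $\mu=m-1$. In both cases $\beta\rho^{-\mu}+(1-\beta)\gamma/\rho>1$; for $\beta>0$, use $\beta\rho^{-\mu}>\beta+\sigma(1-\beta)$ and $\gamma\geq1-\sigma$. So we can choose $\rho_1\in(\rho,1)$ and $\omega\in(\rho/\rho_1,1)$ with
\[
\beta\rho_1^{-\mu}+(1-\beta)\gamma\omega/\rho_1>1 .
\]
Choose $\kappa$ large and $c_0>0$ small, so that $\kappa/(1+\kappa)\geq\omega\sqrt{1+c_0^2}$. Put $c_l=c_0\rho_1^l$ for $l\in\mathbb Z$. Only now use $N$, and take $R>2$ so large that
\begin{equation}\label{eq:R}
c_l+\frac{2c_{1-\mu}}{R-1}<\beta c_{l-\mu}+(1-\beta)\gamma\omega c_{l-1},\qquad 1\leq l\leq N .
\end{equation}

For $1\leq i\leq\mu$, define a continuous nonincreasing function $\lambda_i:\R\to\R$ as follows. It equals $c_{i-\mu}$ on $(-\infty,1]$. For each $l\in\{1,\ldots,N\}$ with $l\equiv i\pmod\mu$, it falls linearly from $c_{l-\mu}$ to $c_l$ on $[R^{l-1},2R^{l-1}]$. It is locally constant on the rest of $(-\infty,R^N]$, and has slope $-1$ after $R^N$. Set
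\[
f_i(t,z)=-\kappa\Big(z+\int_0^t\lambda_i\Big)\quad(1\leq i\leq\mu),\qquad f_m(t,z)=z .
\]
These functions are convex and continuously differentiable. The initial level set is bounded and lies in $\{t\geq0\}$.

If $0\leq k\leq N$ and $t\leq R^k$, then $\lambda_i(t)\geq c_k$ for all $i$. Along the vector $(1,-\kappa c_k/(1+\kappa))$, every criterion then decreases at rate at least $\kappa c_k/(1+\kappa)$. Hence
\begin{equation}\label{eq:slow}
s(t,z)\geq\omega c_k,\qquad t\leq R^k .
\end{equation}
In particular, $G/s(0)$ is bounded independently of $N$. Also $s(0)\leq\|\nabla f_\mu(0)+\kappa\nabla f_m(0)\|/(1+\kappa)\leq c_0$.

Write $x^k=(t_k,z_k)$. We claim that $t_k\leq R^k$ for $k\leq N$. Otherwise there is $l\in\{1,\ldots,N\}$ with $0\leq t_{l-1}\leq R^{l-1}$ and $t_l>R^l$. Write $x^l-x^{l-1}=(t_l-t_{l-1})(1,-\zeta)$. By (\ref{eq:angle}) for $f_m$ and (\ref{eq:slow}), $\zeta\geq\gamma\omega c_{l-1}$.

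Let $i\equiv l\pmod\mu$, and let $\bar\lambda$ be the mean of $\lambda_i$ on $[t_{l-1},t_l]$. Inequality (\ref{eq:armijo}) for $f_i$ reads $\bar\lambda-\zeta\geq\beta(\lambda_i(t_{l-1})-\zeta)$. As $\lambda_i(t_{l-1})\geq c_{l-\mu}$, the mean $\bar\lambda$ is at least the right side of (\ref{eq:R}). But $\lambda_i\leq c_{1-\mu}$ everywhere and $\lambda_i\leq c_l$ after $2R^{l-1}$, so $\bar\lambda$ is at most the left side. This contradiction proves the claim.

By (\ref{eq:slow}), $s(x^k)\geq\omega\rho_1^kc_0\geq\rho^ks(0)$ for $1\leq k\leq N$.
\end{proof}

Thus, for $m\geq2$, the factor $\sqrt{1-\sigma}$ in Theorem~\ref{th:upper} is optimal. For $\beta>0$, the best exponent $\theta$ in a bound $s(x^k)\leq Ge^{-\theta k}$ achievable for all convex $F$ satisfies
\[
\frac{\sigma(1-\beta)}{8m}\leq\theta\leq\frac{\sigma(1-\beta)}{\beta(m-1)} .
\]

\begin{remark}\label{r:sc}
Theorem~\ref{th:upper} fails if the directions must be convex combinations of the negative gradients, as in \cite[Assumption 1]{BCOS}. This follows from a chain quadratic of the kind used in \cite{Nes}. Take $m=1$, $x^0=0$ and $f(x)=-x_1+\sum_{j<n}(x_j-2x_{j+1})^2+x_n^2$. Gradient steps of any length keep $x^k_n=0$ for $k<n$. At such points the derivative of $f$ along $(2^{1-j})_j$ is $-1$, so $s(x^k)\geq\frac{\sqrt3}{2}s(x^0)$.
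\end{remark}

\begin{remark}
Convexity cannot be weakened to pseudo-convexity in item ii of Theorem~\ref{th:upper}. Let $m>1/\beta$, and let $c:\R\to(0,1]$ be continuous and $1$-periodic, equal to $1$ on $[0,1/m]$, with mean $\bar c<\beta$. Take $n=1$, $x^0=0$ and $f_i'(t)=-\min\{1,2-t\}\,c(Nt-i/m)$. At each $t\in[0,1]$ we have $s(t)\geq\min c$, and some $f_i'(t)=-1$. This $f_i$ decreases by at most $\bar c\Delta+1/N$ over a length $\Delta$, so (\ref{eq:armijo}) forces $\Delta\leq1/(N(\beta-\bar c))$. Here $N$ is arbitrary and $G=1$.
\end{remark}

\section{Variational Rationality: The Value of a Distal Goal}\label{s6}

In the language of \cite{BCOS}, $|\alpha(x)|$ is the proximal aspiration level, and $(1-\sigma)|\alpha(x)|$ is the satisficing level.

\begin{itemize}
\item[i)] An agent with one need and a sufficiently modest satisficing level can reach a local exploration trap through $O(n)$ proximal goals, without ever being worse off from one goal to the next. The bound depends only on the dimension of the space of means.
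\item[ii)] With two needs, even convex ones, the pursuit may be endless. Still, the agent can arrange that tomorrow's aspiration level is at most today's satisficing level, $|\alpha(x^{k+1})|\leq(1-\sigma)|\alpha(x^k)|$. No plan guarantees a smaller factor.
\item[iii)] If each change must be worthwhile for each of $m$ needs separately, the worst-case number of proximal goals grows in proportion to $m$.
\end{itemize}

By Remark~\ref{r:sc}, the rates in items $ii$ and $iii$ require directions that cannot be obtained by weighting the needs.

\section{Final Remarks}

The shortest inexact steepest descent path has worst-case length of order $n$ for one quasi-convex criterion when $\sigma\geq\sigma_0$, whereas several convex criteria allow only a linear rate in general. The constants in Theorem~\ref{th:one} were chosen to make the proof easy to check, and the resulting $\sigma_0$ is extremely close to $1$. We do not know the smallest possible $\sigma_0$; Proposition~\ref{p:half} suggests trying every $\sigma>1/2$. We also leave open the case of several quasi-convex criteria under plain descent.

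\end{document}
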